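# The price of over-estimating the RKHS norm in safe exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Bayesian optimization (BO) needs an upper bound on the norm of the reward function in a reproducing kernel Hilbert space (RKHS). A bound that is too small voids the safety guarantee, and one that is too large stalls existing algorithms. We determine how much a loose bound has to cost. For Matérn kernels of smoothness $\nu$ in dimension $d\ge2$, we find the minimax number of experiments up to logarithmic factors. When the safety margin equals the accuracy, over-estimating the norm by a factor $\kappa$ at risk $\delta$ multiplies this number by $\min\{\kappa^{1/\nu},(\kappa^2/\delta)^{1/(2\nu+d-1)}\}$. At a fixed risk, the exponent of $\kappa$ thus *decreases* with the dimension. The optimal algorithm explores along random paths, and no method whose cost is polylogarithmic in $1/\delta$ can match it. We also solve the problem instance by instance. As the assumed norm grows, the optimal cost of safely reaching a given parameter is determined, up to constants, by a weighted $(2\nu+d)$-capacity of the safe region.

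## 1 INTRODUCTION

Safe BO tunes the parameters of a physical system while keeping every experiment above a safety threshold. SafeOpt (Sui et al., 2015) and its successors certify a set of parameters with confidence intervals and sample only inside that set. The width of these intervals scales with an assumed bound $\bar B$ on the RKHS norm of the reward function $f$.

Tokmak et al. (2025) describe the resulting dilemma. An under-estimate causes unsafe experiments, while in their toy example a five-fold over-estimate prevents any exploration. They therefore estimate the norm from data, locally on small cubes. Their guarantee requires samples from the distribution that generated the norm of $f$, and they leave optimality open. This raises a more basic question. If $f$ is fixed and only a very loose bound can be trusted, how many experiments does safe exploration need?

We show that the cost of a loose bound is far smaller than confidence intervals suggest. The reason is that squared local norms add up to at most a constant times the squared global norm. Informally, at most about $(\bar B/m)^2\ell^{2\nu}$ cubes of side $\ell$ can hide an unpredictable drop of height $m$. A certificate must exclude all of them, which forces steps of length $\ell\approx(m/\bar B)^{1/\nu}$. A random line, however, meets a given cube with probability about $\ell^{d-1}$. It can therefore use much longer steps, with $\ell^{2\nu+d-1}\approx\delta(m/\bar B)^2$.

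**Contribution.** We prove that this is exactly the right trade-off.

1. We determine the minimax sample complexity of safe BO with a loose norm bound, up to logarithmic factors (Theorem 1). The lower bound covers all algorithms, including those that estimate the norm.
2. When the bound is loose enough for randomization to help, our guarantee also survives under-estimation. The risk then grows at most quadratically with the true norm.
3. For every reward function, we characterize the asymptotic cost of safely reaching a target by a nonlinear capacity (Theorem 2).

## 2 PROBLEM SETTING AND PRELIMINARIES

**Problem setting.** Let $\mathcal A=[0,1]^d$ with $d\ge2$. An experiment at $a_t\in\mathcal A$ returns $y_t=f(a_t)+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma\ge0$ is known. An experiment is *unsafe* if $f(a_t)<h$. We are given a seed $a_0$ and a margin $m>0$, and we only consider functions with $f(a_0)\ge h+m$. Algorithms may be adaptive and randomized. We write $N$ for the number of experiments, and the last experiment $a_N$ is the returned parameter.

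**Assumption 1.** The RKHS $H_k$ consists of the restrictions to $\mathcal A$ of the Sobolev space $H^s(\mathbb R^d)$, with equivalent norms, where $s=\nu+d/2$ and $\nu>0$.

This holds for Matérn kernels of smoothness $\nu$ (Wendland, 2005). Throughout, we set
$$p:=2s=2\nu+d,\qquad q:=\lceil s\rceil,\qquad w(y):=1+\sigma^2/y^2 .$$
Thus $w(y)$ is the cost of measuring one value to accuracy $y$. The symbols $c,C,c_i,C_i$ denote positive constants that depend only on the kernel, including $\nu$ and $d$.

**Safe exploration.** Let $\delta\in(0,1/4]$. An algorithm is *$(\bar B,\delta)$-safe* if, for every $f$ with $\|f\|_k\le\bar B$, the probability that it ever conducts an unsafe experiment is at most $\delta$.

**Reachable optimum.** We require efficiency only on a smaller ball of radius $B=\bar B/\kappa$, where $\kappa\ge1$. For an accuracy $\varepsilon>0$, the natural resolution of this ball is $\rho:=(\varepsilon/B)^{1/\nu}$. The reachable set $R(f)$ consists of the endpoints of all paths in $\mathcal A$ that start at $a_0$ and satisfy $f\ge h+m$ at every point of $\mathcal A$ within distance $\rho$ of the path.

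An algorithm is *$(B,\varepsilon)$-accurate* if, whenever $\|f\|_k\le B$, it stops with $f(a_N)\ge\sup_{R(f)}f-\varepsilon$ with probability at least $3/4$. Its *cost* is the supremum of $\mathbb E_fN$ over these $f$.

**Local norms.** We identify $f\in H_k$ with an extension to $\mathbb R^d$ whose $H^s$ norm is at most $C\|f\|_k$. Cubes are axis-parallel, and $\ell(U)$ is the side length of a cube $U$. There is a measure $\mu_f$ on $\mathbb R^d$, which plays the role of a squared local norm, such that for every cube $U$,
$$\mu_f(\mathbb R^d)\le C\|f\|_k^2,\qquad \inf_{\deg\pi\le q}\ \sup_U|f-\pi|^2\le C\,\ell(U)^{2\nu}\mu_f(U). \tag{1}$$
Here $\pi$ ranges over polynomials. Moreover,
$$|f(a)-f(a')|\le C\|f\|_k\,|a-a'|^{\min(\nu,1)/2}. \tag{2}$$
Appendix A derives both standard facts.

## 3 SAFE BO ALONG RANDOM PATHS

We first describe how to move safely between two nearby parameters (Section 3.1). We then build a minimax optimal algorithm from such moves (Section 3.2) and turn to individual instances (Section 3.3).

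### 3.1 Random trips

A *cell* is a closed box $K\subseteq\mathcal A$ whose sides lie in $[\Delta/2,\Delta]$. A *trip* leads from $a\in K$ to $a'\in K$ and has a margin $m'>0$ and a step count $n\in\mathbb N$.

**Route.** Let $\gamma:=p/(2\nu)>1$. Draw $z$ uniformly from $K$ and set
$$x_i=a+(i/n)^\gamma(z-a),\qquad x_i'=a'+(i/n)^\gamma(z-a'),\qquad i=0,\dots,n.$$
The first *leg* runs through $x_0,\dots,x_n=z$ and the second through $x_n',\dots,x_0'$. We bisect the first segment of each leg repeatedly toward the start of the leg, at least once, until its initial part has length at most $\ell_0\le1$.

The resulting segments are the *pieces*. There are at most $C(n+\log(2/\ell_0))$ of them. Within a leg, each is at most $2^{\gamma+1}$ times as long as its predecessor.

Let $m_{\min}$ be the smallest margin in use, including $m$. By (2), we can choose $\ell_0$ with $\log(2/\ell_0)\le C\log(2+\bar B/(m_{\min}\delta))$ such that
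$$\|f\|_k\le\bar B/\sqrt\delta\ \text{ and }\ |x-y|\le\ell_0\quad\Longrightarrow\quad|f(x)-f(y)|\le m_{\min}/4. \tag{3}$$

**Tests.** Fix $\Lambda\ge1$ such that every univariate polynomial of degree at most $q$ that is bounded by $1$ at $q+1$ equispaced points of $[0,1]$ is bounded by $\Lambda$ on $[0,1+2^{\gamma+1}]$. Put $\theta:=1/(8\Lambda+4)$.

To *test* a piece at level $\lambda\ge1$, we measure each of $q+1$ equispaced points of the *preceding* piece $1+\lceil C\lambda\sigma^2/m'^2\rceil$ times. The test *passes* if the polynomial that interpolates the averages is at least $h+m'/2$ on the new piece. The test is *precise* if all averages are within $\theta m'$ of the true values. We choose $C$ so that this has probability at least $1-e^{-\lambda}$.

> **Algorithm 1: Trip**
>
> **Require:** $K,a,a',m',n,\lambda$
> 1. Draw $z$ and form the pieces.
> 2. Go through the pieces in order. Accept the initial piece of each leg without a test, and accept any other piece if its test passes.
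> 3. *Abort* at the first failed test. If no test fails, *arrive* at $a'$.

For $i=1,\dots,n$, let $U_i$ and $U_i'$ be the cubes of side $2\Delta((i+1)^\gamma-i^\gamma)/n^\gamma$ centered at $x_i$ and $x_i'$. A trip is *regular* if, on each of these $2n$ cubes, $f$ is within $\theta m'$ of a polynomial of degree at most $q$. Let $K^*:=K+[-2^\gamma\Delta,2^\gamma\Delta]^d$.

**Lemma 1 (Random trips).** *Let $f\in H_k$ and $\zeta:=C_1\Delta^{2\nu}\mu_f(K^*)/m'^2$.*

*(i) A trip is irregular with probability at most $\zeta n^{1-p}$. If $\zeta\le n^{2\nu}$, it is always regular.*

*(ii) Consider a precise test on a regular trip. If it passes, then $f\ge h+m'/4$ on the tested piece. If $f\ge h+m'$ on that piece, then it passes.*

*Proof (Idea).* The cube $U_i$ is spread over about $i^d$ disjoint positions, so its expected share of $\mu_f(K^*)$ is about $i^{-d}$. The exponent $\gamma$ makes all steps equally risky. Appendix B.1 gives the details. ∎

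### 3.2 Theoretical analysis

Define
$$\chi:=\frac{\kappa\varepsilon}{m},\qquad \Pi:=\max\Big\{1,\ \min\big\{\chi^{1/\nu},\ (\chi^2/\delta)^{1/(p-1)}\big\}\Big\},\qquad L:=\log\frac{\bar B}{\varepsilon\delta}.$$
Algorithm 2 splits $\mathcal A$ into cubic cells of side $\Delta=1/\lceil C_2/\rho\rceil$. Each cell $K$ carries an equispaced grid $X(K)$ of $(q+1)^d$ points, which includes its vertices. All trips use $m'=m$, $n=\lceil C_3\Pi\rceil$, and $\lambda=C_4L$. The bound $B$ thus sets the resolution, and $\bar B$ sets only the step length and the test level.

> **Algorithm 2: Safe BO along random paths**
>
> 1. Mark $a_0$ as reached.
> 2. While some unprocessed cell $K$ contains a reached point $a$, process $K$ as follows.
>    - Run a trip from $a$ to every point of $X(K)$. If one aborts, move on to the next cell.
>    - Mark the vertices of $K$ as reached. Measure each point of $X(K)$ a total of $1+\lceil CL\sigma^2/\varepsilon^2\rceil$ times, and let $P_K$ be the tensor-product polynomial interpolant of the averages.
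>    - Run a trip from $a$ to a maximizer $\hat a_K$ of $P_K$ on $K$. If it arrives, record $\hat a_K$.
> 3. Evaluate and return the recorded point with the largest $P_K(\hat a_K)$, or $a_0$ if there is none.

**Theorem 1 (Price of over-estimation).** *Let Assumption 1 hold, and let $0<\varepsilon\le m$ and $|h|+m\le c_0B$. Let $N^*$ be the infimum of the cost over all $(\bar B,\delta)$-safe and $(B,\varepsilon)$-accurate algorithms. Then*
$$cT\le N^*\le CL^2\,T,\qquad T:=\Big(\frac B\varepsilon\Big)^{d/\nu}\Big[\frac{\sigma^2}{\varepsilon^2}+\Big(1+\frac{\sigma^2}{m^2}\Big)\Pi\Big].$$
*Algorithm 2 attains the upper bound. If $\Pi\ge(\chi^2/\delta)^{1/(p-1)}$, which holds for all large $\kappa$, then for every $f\in H_k$, whatever its norm, Algorithm 2 satisfies*
$$\mathbb P_f(\text{some experiment is unsafe})\le\delta\max\{1,\|f\|_k^2/\bar B^2\}. \tag{4}$$

*Proof (Idea).* The risk of a trip is proportional to the local measure $\mu_f(K^*)$, so the risks of all trips add up to a multiple of $\|f\|_k^2$. For the lower bound, we tile the region behind a surface with Whitney cubes and make each cube unsafe with probability $2\delta$. A safe algorithm must then take measurements in a thin layer at that surface, and we stack many such layers. Appendices B.2–B.4 give the details. ∎

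The first corollary reads off four consequences.

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(i) If $m=\varepsilon$, over-estimation multiplies $T$ by $\min\{\kappa^{1/\nu},(\kappa^2/\delta)^{1/(2\nu+d-1)}\}$, up to a factor of two.*

*(ii) If $\sigma\ge m$ and $\kappa\le\sqrt\delta\,(m/\varepsilon)^{2\nu+d}$, then $T\le3(\sigma^2/\varepsilon^2)(B/\varepsilon)^{d/\nu}$. This is the order of the lower bound for unconstrained BO with a known norm.*

*(iii) Fix $B$, $\sigma$, $r\ge0$, and $m=\varepsilon$. If a family of safe and accurate algorithms has cost at most $F(\kappa)\log^r(1/\delta)$ for all $\kappa$ and $\delta$, then $F(\kappa)\ge\kappa^{1/\nu-o(1)}$. If $\sigma=0$, every deterministic safe and accurate algorithm has cost at least $c\kappa^{1/\nu}$.*

*(iv) No accurate algorithm of finite cost is $(\bar B,\delta)$-safe for every $\bar B$.*

*Proof.* Claim (i) follows from $\chi=\kappa$, and (ii) from $\Pi\le m^2/\varepsilon^2$. For (iii), choose $\delta=\min\{1/4,\kappa^{-(d-1)/\nu}\}$, which gives $\Pi=\kappa^{1/\nu}$. Without noise, a deterministic algorithm that is safe for one $\delta$ is safe for all $\delta$. For (iv), let $\kappa\to\infty$. ∎

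**Remark 1.** If $f$ is random, as in Tokmak et al. (2025), then (4) bounds the risk of the whole run by $2\delta$ as soon as $\mathbb E\|f\|_k^2\le\bar B^2$. A loose moment bound thus replaces the sampling oracle.

### 3.3 Capacity of the safe region

We now ask what makes an individual instance hard. Fix $f_0\in H_k$ and a target $a^\star\ne a_0$. Let $N^*_{f_0}(\bar B)$ be the infimum of $\mathbb E_{f_0}N$ over all $(\bar B,\delta)$-safe algorithms that evaluate $a^\star$ with probability at least $3/4$ when $f=f_0$. These algorithms may know $f_0$, but they must remain safe when $f\neq f_0$. This models a sim-to-real transfer in which a simulator proposes $a^\star$ but cannot be trusted for safety.

Let $\omega(y):=y^2w(y)^{1-p}$ for $y>0$ and $\omega(y):=0$ otherwise. This function is continuous and nondecreasing. Define
$$\operatorname{Cap}(h):=\inf\Big\{\int_{\mathcal A}\omega(f_0-h)\,|\nabla u|^p\,dx:\ u\text{ Lipschitz},\ u(a_0)=0,\ u(a^\star)=1\Big\}.$$
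Since $\operatorname{Cap}$ is nonincreasing, it equals its right limit $\operatorname{Cap}(h+)$ for all but countably many $h$.

**Theorem 2 (Instance-optimal exploration).** *Let Assumption 1 hold, and suppose that a path in $\{f_0>h\}$ joins $a_0$ to $a^\star$. Then $0<\operatorname{Cap}(h+)\le\operatorname{Cap}(h)<\infty$, and*
$$\frac{c}{(\delta\operatorname{Cap}(h))^{1/(p-1)}}\le\liminf_{\bar B\to\infty}\frac{N^*_{f_0}(\bar B)}{\bar B^{2/(p-1)}}\le\limsup_{\bar B\to\infty}\frac{N^*_{f_0}(\bar B)}{\bar B^{2/(p-1)}}\le\frac{C}{(\delta\operatorname{Cap}(h+))^{1/(p-1)}}.$$

*Proof (Idea).* For the upper bound, we follow a random flow line of a discrete minimizer $u$ and spend experiments at a constant rate per unit of $u$. Running several step sizes in parallel removes all logarithmic factors. For the lower bound, we hide unsafe cubes behind the level sets of $u$. Appendices B.5 and B.6 give the details. ∎

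The constants in Theorem 2 do not depend on $f_0$, $a^\star$, $\sigma$, or $\delta$. The safe region therefore behaves like a nonlinear electrical conductor with conductivity $\omega(f_0-h)$, and the cost of exploration is a power of its resistance.

## 4 RELATED WORK

The guarantees of SafeOpt and its extensions (Sui et al., 2015; Berkenkamp et al., 2023; Prajapat et al., 2024) use a single norm bound. Their sample bounds grow at least quadratically in $\bar B$ and polylogarithmically in $1/\delta$. Corollary 1(iii) shows that no refinement with such a dependence on $\delta$ can be optimal in $\bar B$. Kirschner et al. (2019) run safe BO on random lines for scalability, but still certify each parameter with confidence intervals.

Fiedler et al. (2024) document how hard it is to obtain a norm bound and replace it with a known Lipschitz constant. Capone et al. (2022) and Tokmak et al. (2025, 2026) treat $f$ as random. Wenzel et al. (2026) estimate the norm of a fixed function from its asymptotic convergence rate, assuming noise-free and safe access to the whole domain. It is known that finitely many samples cannot bound the norm from above, and our lower bounds quantify the consequence for safe exploration. We know of no earlier matching bounds for a loose norm, and of no earlier link between safe exploration and capacity.

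Several ingredients are borrowed. Local norms on cubes come from Tokmak et al. (2025). The bump-function argument for the term $(\sigma^2/\varepsilon^2)(B/\varepsilon)^{d/\nu}$ is due to Scarlett et al. (2017), following Bull (2011). Routing through a random intermediate point goes back to Valiant and Brebner (1981). The duality between curve families and $p$-capacity is classical (Fuglede, 1957; Ziemer, 1969), as is the conversion of flows into random paths (Lyons and Peres, 2016). Washburn and Wood (1995) play random flows against random cuts in network interdiction games.

## 5 EXAMPLES

Tokmak et al. (2025) use $\nu=3/2$ in benchmarks of dimension up to eight. The table shows the growth in $\kappa$ for $m=\varepsilon$ and fixed $\delta$. The first row is the lower bound of Theorem 1 applied with $B=\bar B$.

| | $d=2$ | $d=6$ | $d=8$ |
|---|---|---|---|
| Bounds that are uniform over $\Vert f\Vert_k\le\bar B$ (at least) | $\kappa^{4/3}$ | $\kappa^{4}$ | $\kappa^{16/3}$ |
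| Bounds that are polylogarithmic in $1/\delta$ | $\kappa^{2/3}$ | $\kappa^{2/3}$ | $\kappa^{2/3}$ |
| Optimal, attained by Algorithm 2 | $\kappa^{1/2}$ | $\kappa^{1/4}$ | $\kappa^{1/5}$ |

## 6 LIMITATIONS

Our results are theoretical, and the constants grow quickly with $d$ and $\nu$. The table therefore compares exponents only. The probability of safety is taken over the noise and the algorithm's own randomness, so $f$ must be fixed before the run.

The reachable set in Theorem 1 excludes passages narrower than $\rho$. By (2), it contains the seed's path component of $\{f\ge h+m+\eta\}$ for any $\eta>0$ once $\varepsilon$ is small enough. Theorem 2 is asymptotic in $\bar B$, and its algorithm uses $f_0$ for efficiency.

## 7 CONCLUSIONS

Safe exploration of a fixed function cannot do without a norm bound, but the bound may be very loose. Random paths reduce its price to the power $2/(2\nu+d-1)$, and this exponent is optimal both in the minimax sense and on every instance. Exact constants and the corresponding theory for infinitely smooth kernels remain open.

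# Appendix

## A DERIVATION OF THE LOCAL NORM BOUNDS

If $s$ is an integer, let $\mu_f(U):=\sum_{|\alpha|=s}\int_U|\partial^\alpha f|^2$. Otherwise, let
$$\mu_f(U):=\sum_{|\alpha|=\lfloor s\rfloor}\int_U\int_{\mathbb R^d}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|^2}{|x-y|^{d+2(s-\lfloor s\rfloor)}}\,dy\,dx .$$
In both cases $\|f\|_{L^2}^2+\mu_f(\mathbb R^d)$ is equivalent to $\|f\|^2_{H^s(\mathbb R^d)}$, and $\mu_f(U)$ dominates the squared seminorm $|f|^2_{H^s(U)}$.

On the unit cube, the Bramble–Hilbert lemma states that $\inf_{\deg\pi\le q}\|f-\pi\|_{H^s}\le C|f|_{H^s}$, for integer and fractional $s$ (Dupont and Scott, 1980). Since $s>d/2$, the $H^s$ norm controls the supremum norm. Rescaling to a cube of side $\ell$ introduces the factor $\ell^{s-d/2}=\ell^\nu$, which gives (1). Inequality (2) is the Sobolev embedding into Hölder spaces.

## B PROOFS

### B.1 Proof of Lemma 1

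(i) We have $U_i\subseteq K^*$ and $\ell(U_i)\le C\Delta(i/n)^\gamma/i$. Since $2\nu\gamma=p$ and $p-2\nu=d$,
$$\ell(U_i)^{2\nu}\le C\Delta^{2\nu}i^dn^{-p}\le C\Delta^{2\nu}n^{-2\nu}. \tag{5}$$
The center $x_i$ is uniform on a box with sides at least $(i/n)^\gamma\Delta/2$. Hence every fixed point lies in $U_i$ with probability at most $Ci^{-d}$, and Fubini's theorem gives $\mathbb E\mu_f(U_i)\le Ci^{-d}\mu_f(K^*)$. Therefore
$$\mathbb E\big[\ell(U_i)^{2\nu}\mu_f(U_i)\big]\le C\Delta^{2\nu}n^{-p}\mu_f(K^*),$$
and the same holds for $U_i'$.

By (1), an irregular trip has $\ell(U)^{2\nu}\mu_f(U)>cm'^2$ for one of its $2n$ cubes $U$. Markov's inequality and a union bound give the first claim for $C_1$ large enough. The last bound in (5) gives the second.

(ii) The tested piece and its predecessor lie in one segment or in two adjacent segments of a leg, and hence in one of the $2n$ cubes. Let $\pi$ approximate $f$ within $\theta m'$ on that cube, and let $P$ be the interpolant of the test. Along the leg, $P-\pi$ is a univariate polynomial of degree at most $q$, and it is bounded by $2\theta m'$ at the measured points. Thus $|P-f|\le(2\Lambda+1)\theta m'=m'/4$ on the tested piece, which gives both implications. ∎

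### B.2 Proof of Theorem 1: upper bound

Let $\theta':=1/(4\Lambda^d+2)$. By (1), we can choose $C_2\ge\sqrt d$ so that every $f$ with $\|f\|_k\le B$ is within $\theta'\varepsilon$ of a polynomial of degree at most $q$ on each cell.

**Cost.** There are at most $C\rho^{-d}$ cells. Each hosts at most $(q+1)^d+1$ trips, and each trip has at most $C(\Pi+L)$ pieces. Hence, on every run,
$$N\le C\rho^{-d}\big[1+L\sigma^2/\varepsilon^2+(1+L\sigma^2/m^2)(\Pi+L)\big]\le CL^2T.$$

**Good event.** The number of tests and grid points is at most $e^{CL}$. For large enough constants, with probability at least $1-\delta/2$, all tests are precise and all averages on the grids $X(K)$ are within $\theta'\varepsilon$ of the true values.

The sets $K^*$ have bounded overlap and $\Delta^{2\nu}\le\varepsilon^2/B^2$. The values $\zeta$ of Lemma 1, summed over all possible trips in all cells, therefore total at most $C\chi^2\|f\|_k^2/\bar B^2$. Each trip draws a fresh $z$, so Lemma 1 applies conditionally on the past. For $C_3$ large enough, there are two cases.

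- If $\Pi\ge(\chi^2/\delta)^{1/(p-1)}$, some trip is irregular with probability at most $(\delta/2)\|f\|_k^2/\bar B^2$.
- Otherwise $\Pi\ge\chi^{1/\nu}$, and no trip is irregular when $\|f\|_k\le\bar B$.

Call a run *good* if all trips are regular and all averages are as precise as stated above.

**Safety.** Let $\|f\|_k\le\bar B/\sqrt\delta$ and consider a good run. By Lemma 1(ii), $f\ge h+m/4$ on every piece that passes its test. The last piece of each leg is tested, so every leg starts at $a_0$ or on such a piece. By (3), the untested initial pieces are then safe as well. All experiments take place at $a_0$ or on accepted pieces. This proves $(\bar B,\delta)$-safety. It also proves (4), which is trivial for $\|f\|_k>\bar B/\sqrt\delta$.

**Accuracy.** Let $\|f\|_k\le B$. A run is good with probability at least $1-\delta\ge3/4$. On a good run, every fitted polynomial satisfies $|P_K-f|\le(2\Lambda^d+1)\theta'\varepsilon=\varepsilon/2$ on $K$.

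Take $x\in R(f)$ and a path that witnesses this. Cells have diameter at most $\rho$, so $f\ge h+m$ on every cell that meets the path. By Lemma 1(ii), all trips in these cells arrive. They contain a chain from $a_0$ to $x$ in which consecutive cells share a vertex. Hence some cell $K\ni x$ is processed and $\hat a_K$ is recorded. It follows that $f(a_N)\ge P_K(\hat a_K)-\varepsilon/2\ge f(x)-\varepsilon$. ∎

### B.3 A barrier lemma

We use the Whitney decomposition (Stein, 1970, Ch. VI, §1). Every bounded open set $O\subset\mathbb R^d$ is a locally finite union of closed dyadic cubes $Q$ with disjoint interiors and
$$\operatorname{diam}Q\le\operatorname{dist}(Q,O^c)\le4\operatorname{diam}Q.$$
The concentric dilates $\frac98Q$ lie in $O$, and each point belongs to at most $12^d$ of them.

Fix a smooth function with values in $[0,1]$ that equals $1$ on the unit cube and is supported in its $\frac98$-dilate. Let $\varphi_Q$ be its rescaling to $Q$, so that $\|\varphi_Q\|_{H^s}^2\le C\ell(Q)^{-2\nu}$ for $\ell(Q)\le1$. For any finite family of Whitney cubes in $\mathcal A$ and any numbers $H_Q$,
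$$\Big\|\sum_QH_Q\varphi_Q\Big\|_k^2\le C\sum_QH_Q^2\,\ell(Q)^{-2\nu}. \tag{6}$$
Indeed, at most $2\cdot12^d$ cubes contribute to the integrands of Appendix A at any point or pair of points, so (6) follows from the Cauchy–Schwarz inequality.

For $y\ge0$, let $\iota(y):=\min\{1,y^2/\sigma^2\}$ if $\sigma>0$, and $\iota(y):=\mathbf 1\{y>0\}$ if $\sigma=0$. We write $\mathbb P_0$ and $\mathbb E_0$ for a run on $f_0$.

**Lemma 2 (Barrier).** *Let $\|f_0\|_k\le\bar B/2$, and let $O$ be a bounded open set with $a_0\notin O$. Let $\mathcal W$ be a finite family of Whitney cubes of $O$ contained in $\mathcal A$, with union $D$. Choose positive heights $H_Q>\max_Q(f_0-h)$, and put $G:=\sum_{\mathcal W}H_Q\varphi_Q$ and $e_Q:=H_Q^2\ell(Q)^{-2\nu}$. Suppose that*
$$\delta\sum_{\mathcal W}e_Q+\max_{\mathcal W}e_Q\le c_1\bar B^2. \tag{7}$$
*If a $(\bar B,\delta)$-safe algorithm samples in $D$ with $\mathbb P_0$-probability at least $3/4$, then*
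$$I:=\mathbb E_0\sum_{t:\,a_t\notin D}\iota(G(a_t))\ge\frac1{200}.$$

*Proof.* Suppose that $I<1/200$. Let $\tau$ be the first $t$ with $a_t\in D$ or $G(a_t)>\sigma$, and let $E:=\{\tau<\infty,\ a_\tau\in D\}$. If $\tau<\infty$ and $a_\tau\notin D$, the sum defining $I$ is at least $1$. Hence $\mathbb P_0(E)\ge3/4-I$. On $E$, let $Q^\circ$ be the first cube of $\mathcal W$, in a fixed order, that contains $a_\tau$.

For $b\in\{0,1\}^{\mathcal W}$, put $g_b:=\sum b_QH_Q\varphi_Q$. For $\sigma>0$, the likelihood ratio of the observations before time $\tau$, under $f_0-g_b$ relative to $f_0$, is
$$\mathcal L_b=\exp\Big(-\sum_Qb_QZ_Q-\sum_{t<\tau}\frac{g_b(a_t)^2}{2\sigma^2}\Big),\qquad Z_Q:=\sum_{t<\tau}\frac{H_Q\varphi_Q(a_t)\,\xi_t}{\sigma^2}.$$
For $\sigma=0$, the two runs coincide before $\tau$, and we set $\mathcal L_b=1$.

The function $g_b$ vanishes at $a_0$. On $E\cap\{b_{Q^\circ}=1\}$, the point $a_\tau$ is unsafe for $f_0-g_b$. Safety therefore implies, for every $b$,
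$$\delta\ge\mathbf 1\{\|g_b\|_k\le\bar B/2\}\;\mathbb E_0\big[\mathcal L_b\,b_{Q^\circ}\mathbf 1_E\big].$$

Now draw the $b_Q$ as independent Bernoulli$(2\delta)$ variables, independently of the run. Let $b'$ equal $b$, except that on $E$ we set the coordinate $Q^\circ$ to $1$. Averaging over $b$ gives
$$\delta\ge2\delta\;\mathbb E\big[\mathcal L_{b'}\mathbf 1_E\,\mathbf 1\{\|g_{b'}\|_k\le\bar B/2\}\big]. \tag{8}$$

By (6), $\|g_{b'}\|_k^2\le C(\sum b_Qe_Q+\max e_Q)$. For $c_1$ small enough, (7) and Markov's inequality give $\mathbb P(\|g_{b'}\|_k>\bar B/2)\le1/20$.

Next, $\mathcal L_{b'}\ge e^{-Y}\ge1-Y$, where $Y:=0$ if $\sigma=0$ and otherwise
$$Y:=\Big|\sum_Qb_QZ_Q\Big|+\Big(\sum_QZ_Q^2\Big)^{1/2}+\sum_{t<\tau}\frac{G(a_t)^2}{2\sigma^2}.$$
The definition of $\tau$ gives $\mathbb E_0\sum_{t<\tau}G(a_t)^2/\sigma^2\le I$. We also have $g_b^2\le G^2$ and $\sum_Q(H_Q\varphi_Q)^2\le G^2$. By orthogonality of martingale increments, the first two terms of $Y$ each have second moment at most $I$. Thus $\mathbb EY\le2\sqrt I+I/2$.

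The expectation in (8) is therefore at least $\frac34-I-\frac1{20}-2\sqrt I-\frac I2>\frac12$, which contradicts (8). ∎

### B.4 Proof of Theorem 1: lower bound

Let $f_0\equiv h+m$. Choose $r=C\rho$ so large that $\|2\varepsilon\varphi_Q\|_k\le B/2$ for cubes $Q$ of side $r$. For $c_0$ small enough, $\|f_0\|_k\le B/2$, and $\mathcal A\setminus\{a_0\}$ contains $M\ge\max\{8,c\rho^{-d}\}$ disjoint cubes $K_j$ of side $4r$.

Let $Q_j$ be the cube of side $r$ concentric with $K_j$. Put $S_j:=\frac98Q_j$ and $f_j:=f_0+2\varepsilon\varphi_{Q_j}$. Then $\|f_j\|_k\le B$ and $R(f_j)=\mathcal A$. Consider a safe and accurate algorithm with $\mathbb E_0N<\infty$. On $f_j$, it returns a point of $S_j$ with probability at least $3/4$.

**Visiting every cube.** Since $f_j=f_0$ outside $S_j$, the run on $f_0$ also samples in $S_j$ with probability at least $3/4$. Hence $\mathbb E_0N\ge3M/4$.

**Finding the optimum.** Let $\sigma>0$, and let $N_j$ count the experiments in $S_j$. For at least $M/2$ indices $j$, we have $\mathbb P_0(a_N\in S_j)\le1/4$. For these, the chain rule for relative entropy and Pinsker's inequality give $2\varepsilon^2\sigma^{-2}\,\mathbb E_0N_j\ge1/2$. Hence $\mathbb E_0N\ge M\sigma^2/(8\varepsilon^2)$.

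**Entering safely.** Fix $j$ and $n\in\mathbb N$. For $i=0,\dots,n$, let $O_i$ be the open cube of side $4r-2ir/n$ concentric with $K_j$. For $i<n$, let $\mathcal W$ consist of the Whitney cubes of $O_i$ with side at least $r/(5\sqrt d\,n)$, and set $H_Q=2m$. Every point of a Whitney cube $Q$ is within $5\sqrt d\,\ell(Q)$ of $O_i^c$, so $D\supseteq O_{i+1}\supseteq S_j$.

There are at most $C(r/\ell)^{d-1}$ Whitney cubes of side $\ell$. Summing over dyadic $\ell$, the left side of (7) is at most
$$Cm^2r^{-2\nu}\big(\delta n^{p-1}+n^{2\nu}\big)\le C\bar B^2\chi^{-2}\big(\delta n^{p-1}+n^{2\nu}\big).$$
If $\Pi$ exceeds a suitable constant, (7) therefore holds for some integer $n\ge c\Pi$.

Outside $D$, the function $G$ is supported in $O_i\setminus O_{i+1}$. It is bounded by $Cm$, so $\iota(G)\le C/w(m)$. By Lemma 2, each layer $O_i\setminus O_{i+1}$ receives at least $c\,w(m)$ experiments in expectation. The $Mn$ layers are disjoint, so $\mathbb E_0N\ge cMw(m)\Pi$.

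If $\Pi$ is below that constant, the same bound follows from the first two steps, because $\varepsilon\le m$. Together, the three steps give $\mathbb E_0N\ge cT$. ∎

### B.5 Proof of Theorem 2: upper bound

Fix $h'>h$ so close to $h$ that the given path lies in $\{f_0>h'\}$. It is covered by finitely many cubes in $\mathcal A$ on which $\omega(f_0-h')$ is bounded away from zero. Since $p>d$, Morrey's inequality on these cubes gives $\operatorname{Cap}(h')>0$. An affine $u$ shows that $\operatorname{Cap}(h)<\infty$.

**Discretization.** For small $\Delta$, choose a product grid with sides in $[\Delta/2,\Delta]$ that has $a_0$ and $a^\star$ as vertices, and such that $f_0$ varies by at most $h'-h$ on each cell. Put $m_K:=\max_Kf_0-h'$, so that $f_0\ge h+m_K$ on $K$.

For every cell $K$ with $m_K>0$ and every pair of its vertices, create an edge $e$ with
$$K_e:=K,\qquad m_e:=m_K,\qquad g_e:=\Delta^{-2\nu}\omega(m_e).$$
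For a function $v$ on the vertices, let $D_e$ be the absolute difference of $v$ across $e$. Let $v$ minimize $\sum_eg_eD_e^p$ subject to $v(a_0)=0$ and $v(a^\star)=1$, and call the minimum $\mathcal E$. By truncation, we may take $0\le v\le1$.

The piecewise multilinear interpolant $u$ of $v$ satisfies $|\nabla u|\le C\Delta^{-1}\max_{e:K_e=K}D_e$ on every cell with $m_K>0$. Moreover, $\omega(f_0-h')\le\omega(m_K)$ on every cell. Hence
$$\operatorname{Cap}(h')\le C\mathcal E. \tag{9}$$

**Route.** Discard the edges with $D_e=0$, orient the others toward larger $v$, and put $j_e:=g_eD_e^{p-1}/\mathcal E$. The first-order conditions for $v$ state that $j$ is conserved at every vertex other than $a_0$ and $a^\star$. By summation by parts, the total flow equals $\sum_ej_eD_e=1$. The flow is acyclic because $v$ increases along it.

Start at $a_0$ and repeatedly choose an outgoing edge with probability proportional to its flow. This yields a path to $a^\star$ that uses $e$ with probability $j_e$, and along which the $D_e$ sum to $1$. For each edge on the path, draw an independent uniform point $z_e\in K_e$. The *route* is the polygon that traverses each edge through its point $z_e$.

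**Walkers.** Let $A:=C_5(\bar B^2/(\delta\mathcal E))^{1/(p-1)}$ and $J:=\lceil\log_2(1/\delta)\rceil$. Walkers $l=0,\dots,J$ all follow this route. Walker $l$ cuts the two legs of edge $e$ into pieces as in Section 3.1, with margin $m_e$ and
$$n_{e,l}:=\big\lceil2^{-l}AD_e/w(m_e)\big\rceil .$$
In each round, the walker whose accepted part of the route is shortest handles its next piece. It accepts the initial piece of a leg without a test. It tests any other piece at levels $p,2p,3p,\dots$ until a test passes. When all walkers have arrived, the algorithm evaluates $a^\star$ and stops. By construction, every experiment lies on a part of the route that *all* walkers have accepted.

**Safety.** Let $\|f\|_k\le\bar B$. Call a walker irregular if one of its trips is. By Lemma 1(i) and the definitions of $j_e$ and $\omega$, walker $l$ is irregular with probability at most
$$\sum_ej_e\,\frac{C_1\Delta^{2\nu}\mu_f(K_e^*)}{m_e^2}\Big(\frac{2^{-l}AD_e}{w(m_e)}\Big)^{1-p}=\frac{C_1(2^{-l}A)^{1-p}}{\mathcal E}\sum_e\mu_f(K_e^*)\le2^{l(p-1)}\frac\delta4 .$$
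The last step uses the bounded overlap of the sets $K_e^*$ and holds for $C_5$ large enough.

Now condition on the route and consider a regular walker. Take its first tested piece on which $f<h+m_e/4$ somewhere, if there is one. This piece is determined by $f$ and the route. By (3), all earlier pieces are safe, and all pieces are safe if there is no such piece. By Lemma 1(ii), the walker can thus accept an unsafe point only if one of its tests of this particular piece is imprecise. That has probability at most $\sum_{i\ge1}e^{-pi}\le2^{-p}$.

We may draw the noise for every walker, piece, and level in advance, which makes these events independent across walkers. An unsafe experiment requires every walker to accept an unsafe point. Given the route, it therefore has probability at most $2^{-pl^*}$, where $l^*$ is the index of the first irregular walker, or $J+1$ if there is none. The total risk is at most
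$$\sum_{l=0}^J2^{-pl}\,2^{l(p-1)}\frac\delta4+2^{-p(J+1)}\le\delta .$$

**Cost.** Let $f=f_0$. As $\bar B\to\infty$, every $n_{e,l}$ tends to infinity, so eventually all trips are regular by Lemma 1(i). Every precise test then passes. A piece on edge $e$ therefore costs at most $Cw(m_e)\sum_{i\ge1}ie^{-p(i-1)}\le Cw(m_e)$ experiments in expectation. Summing over walkers and over the path gives
$$\mathbb E_0N\le C\sum_{l=0}^J2^{-l}A+O(\log\bar B)\le CA+O(\log\bar B).$$
The claim follows from (9) by letting first $\bar B\to\infty$ and then $h'\downarrow h$. ∎

### B.6 Proof of Theorem 2: lower bound

By extending, mollifying, renormalizing, and cutting off away from $\mathcal A$, we may restrict the infimum in $\operatorname{Cap}(h)$ to compactly supported $u\in C^1(\mathbb R^d)$. Fix such a $u$ and $\eta>0$, and put
$$\bar m:=\max\{f_0-h,\eta\},\qquad \bar w:=w(\bar m),\qquad \Gamma:=|\nabla u|+\eta,\qquad W:=\int_{\mathcal A}\bar m^2\,\bar w^{1-p}\,\Gamma^p\,dx .$$
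Choose $\ell_1>0$ so that $\bar m$, $\bar w$, and $\Gamma$ change by at most a factor of two over distances up to $10\sqrt d\,\ell_1$. Define
$$\beta:=\big(C_6\,\delta W/\bar B^2\big)^{1/(p-1)},\qquad \ell_\beta(x):=\beta\,\bar w(x)/\Gamma(x).$$
As $\bar B\to\infty$, $\ell_\beta$ tends to zero uniformly on $\mathcal A$. All statements below hold for large $\bar B$.

For $r\in(0,1/2)$, let $O_r:=\{u>r\}$. Let $\mathcal W_r$ consist of the Whitney cubes $Q\subseteq\mathcal A$ of $O_r$ with $\ell(Q)\ge\ell_\beta(x_Q)$, where $x_Q$ is the center of $Q$. Set $H_Q:=2\max_Q\bar m$, and define $D_r$ and $G_r$ as in Lemma 2.

**The uncovered layer is thin.** Let $x\in(\mathcal A\cap O_r)\setminus D_r$. The Whitney cubes are dyadic, and none contains $\mathcal A$ because $a_0\notin O_r$. Hence $x$ lies in a Whitney cube $Q\subseteq\mathcal A$. This cube was not selected, so $\ell(Q)<\ell_\beta(x_Q)\le4\ell_\beta(x)$. It follows that $\operatorname{dist}(x,O_r^c)\le C\ell_\beta(x)$, and therefore
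$$0<u(x)-r\le C\beta\,\bar w(x).$$
This fails at $x=a^\star$, so $a^\star\in D_r$.

Every Whitney cube whose dilate contains $x$ has side at most $C\ell_\beta(x)$. Thus $G_r(x)\le C\bar m(x)$. Since $G_r$ vanishes outside $O_r$, we obtain for all $x\in\mathcal A$ that
$$\iota(G_r(x))\,\mathbf 1\{x\notin D_r\}\le\frac{C}{\bar w(x)}\,\mathbf 1\{0<u(x)-r\le C\beta\,\bar w(x)\}. \tag{10}$$
The integral of the right side over $r$ is at most $C\beta$.

**Many levels satisfy (7).** The finitely many dyadic cubes in $\mathcal A$ of side larger than $\ell_1$ contribute $O(1)$ to $\sum_{\mathcal W_r}e_Q$, uniformly in $r$ and $\bar B$. A smaller cube $Q$ can belong to $\mathcal W_r$ only if $|u(x_Q)-r|\le C\ell(Q)\Gamma(x_Q)$. Hence $\sum_{\mathcal W_r}e_Q\le S(r)+O(1)$ for a step function $S\ge0$ with
$$\int S(r)\,dr\le C\sum_{Q}\bar m(x_Q)^2\,\Gamma(x_Q)\,\ell(Q)^{1-2\nu}\le C\int_{\mathcal A}\bar m^2\,\Gamma\sum_{\text{dyadic }\ell\ge\ell_\beta(x)/4}\ell^{1-p}\,dx\le C\beta^{1-p}W.$$
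Here the first sum runs over the dyadic cubes in $\mathcal A$ with $\ell_\beta(x_Q)\le\ell(Q)\le\ell_1$.

The last bound equals $C\bar B^2/(C_6\delta)$. For $C_6$ large enough, Markov's inequality gives $\delta S(r)\le c_1\bar B^2/2$ on a subset of $(0,1/2)$ of measure at least $1/4$. Moreover, $\max e_Q=O(\beta^{-2\nu})=o(\bar B^2)$, because $2\nu<p-1$ for $d\ge2$. Thus (7) holds on that subset.

**Conclusion.** Apply Lemma 2 to each $r$ in that subset, and integrate (10) over $r$. This gives $1/800\le C\beta\,\mathbb E_0N$, that is,
$$\mathbb E_0N\ge c\,\big(\bar B^2/(\delta W)\big)^{1/(p-1)}.$$
Let $\bar B\to\infty$ and then $\eta\downarrow0$. By dominated convergence, $W\to\int_{\mathcal A}\omega(f_0-h)|\nabla u|^p\,dx$. Taking the infimum of this integral over $u$ completes the proof. ∎
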